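# A sharp trade-off between cheap and expensive evaluations for nonlinear systems with a boundary sign condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far work on a cheap function $c$ can replace evaluations of an expensive function $u$ when a square system $c(x,u(x))=0$ on a cube of fixed dimension $n\ge3$ is solved to residual $\varepsilon$. Both functions have $s$ bounded derivatives in $x$, the function $c$ is Lipschitz in its second argument, and the Poincaré–Miranda sign condition holds. The functions are given by oracles, and a cheap evaluation returns $c(x,\cdot)$. Put $N=\varepsilon^{-1/s}$.

For scalar $u$, deterministic methods have, up to constant factors, exactly two efficient worst-case budgets: $N^{n-1}$ evaluations of each kind, or $\log N$ expensive and $N^n$ cheap evaluations. Saving more than a constant factor in expensive evaluations requires order $N^n$ cheap operations, even if one operation may solve an arbitrary surrogate subproblem globally. If $u$ has at least two components, no amount of cheap work gives such a saving in the worst case. The lower bounds extend to randomized methods up to a factor $\log^3N$.

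**Keywords:** feasibility problem, nonlinear system, expensive function, derivative-free, evaluation complexity, lower bound

## 1 Introduction

We consider the problem of finding $x\in X:=[-1,1]^n$ with

$$F(x):=c(x,u(x))=0, \tag{ES}$$

where $u:X\to Y:=[-1,1]^m$ is *expensive* and $c:X\times Y\to\mathbb R^n$ is *cheap*. A point with $\|F(x)\|\le\varepsilon$ is an *$\varepsilon$-solution*. Throughout, $\|\cdot\|$ is the maximum norm and $|\cdot|$ the Euclidean norm.

Kaiser and Thekale [11] treat such systems by repeatedly replacing $u$ with a model and solving the resulting cheap system. In their experiments this saves expensive evaluations but takes much more computing time, and they measure how slow $u$ must be before the exchange pays. Their convergence theorem gives critical points of the residual norm. Two questions remain if an actual solution is required. How many expensive evaluations can be saved? Is the additional cheap work unavoidable?

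We answer both under the Poincaré–Miranda condition, which guarantees that a solution exists. Let $n\ge3$ be fixed, let the functions have $s$ bounded derivatives in $x$, and put $N:=\varepsilon^{-1/s}$. Under the assumptions and in the oracle model of Section 2, the efficient worst-case budgets of deterministic methods are as follows, up to constant factors.

| Outputs of $u$ | Expensive evaluations | Cheap evaluations |
|---|---|---|
| $m=1$ | $N^{n-1}$ | $N^{n-1}$ |
| $m=1$ | $\log N$ | $N^{n}$ |
| $m\ge2$ | $N^{n-1}$ | $N^{n-1}$ |

Our main result is that nothing lies between the first two rows. A method that saves more than a constant factor in expensive evaluations must do as much cheap work as is needed to tabulate $c$ on the whole cube. This remains true if it can solve any surrogate subproblem globally at unit cost.

For a single Lipschitz black box, the order $\varepsilon^{-(n-1)}$ is known from work of Hirsch, Papadimitriou and Vavasis [9] and Chen and Deng [4]. The randomized case is due to Chen and Teng [5]. These results do not distinguish two kinds of evaluation. Fixed point problems shared between two parties are studied in [6, 16], but there each party inspects its own function for free. Composite Bayesian optimization [2, 15] also treats the outer function as known. In convex composite optimization, gradient sliding [13] uses each of two oracles an optimal number of times simultaneously. We show that this is impossible for (ES) with scalar $u$.

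Section 2 describes the setting and two algorithms built from classical tools. Section 3 proves the lower bounds, using a construction carried out in Section 4. Section 5 derives the optimal total cost, and Section 6 concludes.

## 2 Two algorithms for systems with expensive functions

### 2.1 The general setting

The integers $n\ge3$, $m\ge1$ and $s\ge1$ are fixed. All constants may depend on them, and $\varepsilon$ is sufficiently small.

**Assumption 1** *(Functions)* The functions $u$ and $c(\cdot,y)$, $y\in Y$, are $s$ times continuously differentiable. Their partial derivatives of orders $1,\dots,s$ are bounded by $1$, and $\|c(x,y)-c(x,y')\|\le\|y-y'\|$.

**Assumption 2** *(Sign condition)* $x_iF_i(x)\ge0$ whenever $x\in X$ and $|x_i|=1$.

A method obtains information through three operations, chosen adaptively.

- An *expensive evaluation* at $x$ returns $u(x)$.
- A *cheap evaluation* at $x$ returns the local data $D_c(x)$, consisting of the function $c(x,\cdot)$ and its $x$-derivatives up to order $s$.
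- In a *subproblem call*, the method supplies any score function $\sigma$ with values in a totally ordered set. It receives a global minimizer $x\in X$ of $\sigma(x,D_c(x))$, together with $D_c(x)$. The minimum must be attained, and any minimizer may be returned.

One subproblem call can, for example, minimize $\|c(x,\tilde u(x))\|$ globally over a trust region, for any continuous model $\tilde u$. Cheap evaluations and subproblem calls are both counted as *cheap operations*. All other computation is free.

Our algorithms use neither derivatives nor subproblem calls. If $c$ is a polynomial of bounded degree in $y$, each of their cheap evaluations amounts to a bounded number of ordinary function values. Our lower bounds use only functions $c(x,y)=a(x)+By$ with a constant matrix $B$.

A *$(Q,W)$-method* returns an $\varepsilon$-solution of every problem satisfying Assumptions 1 and 2, using at most $Q$ expensive evaluations and $W$ cheap operations. A randomized $(Q,W)$-method obeys the same budgets and succeeds on each problem with probability at least $2/3$.

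### 2.2 The models

Divide $X$ into $J^n$ equal cells, with $J$ a power of two. Let $\tilde u$ and $\tilde c(\cdot,y)$ be the cellwise tensor-product Lagrange interpolants of degree $s$ on equidistant nodes, with $\tilde u$ projected onto $Y$.

These models are continuous. Their restriction to a face of a cell depends only on the nodes in that face. Taylor's theorem bounds their errors by $O(J^{-s})$. We can therefore choose $J=O(N)$ so that

$$\|u-\tilde u\|\le\delta,\qquad \|c-\tilde c\|\le\delta,\qquad \delta:=\frac{\varepsilon}{2n+3}, \tag{1}$$

hold everywhere. The function $\tilde F(x):=\tilde c(x,\tilde u(x))$ then satisfies $\|F-\tilde F\|\le2\delta$.

### 2.3 The algorithms

The first algorithm is bisection by topological degree, as in [4, 12].

**Algorithm 1** Bisection of the cube

**Step 0: (Initialization)** Set $C=X$.

**Step 1: (Single cell)** If $C$ is a cell, evaluate $u$ and $c$ at its nodes and return a zero of $\tilde F$ in $C$.

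**Step 2: (Subdivision)** Split $C$ into $2^n$ equal cubes and evaluate $u$ and $c$ at the nodes on their boundaries. If $\|\tilde F(x)\|\le2\delta$ at some point $x$ of these boundaries, return $x$.

**Step 3: (Selection)** Replace $C$ by a subcube on which $\tilde F$ has nonzero degree, and go to Step 1.

This algorithm makes no essential use of the composite structure. If $F$ itself has $s$ bounded derivatives, one can interpolate $F$ directly.

The second algorithm requires $m=1$. It rests on Browder's theorem [3]: *if $T:X\times[-1,1]\to X$ is continuous, then $\{(x,y):T(x,y)=x\}$ contains a connected set that meets both $y=-1$ and $y=1$.* A related bisection along a path is used for Sperner's lemma in [6]. Let $\Pi$ denote the projection onto $X$.

**Algorithm 2** Bisection along the solutions of the cheap system

**Step 0: (Tabulation)** Evaluate $c$ at all nodes, and set $S=\{(x,y):x=\Pi(x-\tilde c(x,y))\}$.

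**Step 1: (Chain)** Choose a shortest sequence $(x^0,y^0),\dots,(x^L,y^L)$ in $S$ with $y^0=-1$, $y^L=1$ and consecutive distances at most $2\delta$ in the maximum norm.

**Step 2: (Bisection)** By bisection on the index, find $j$ with $y^j\le u(x^j)$ and $y^{j+1}\ge u(x^{j+1})$. Return $x^j$.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold. Algorithm 1 returns an $\varepsilon$-solution after $O(N^{n-1})$ evaluations of each kind. If $m=1$, Algorithm 2 returns one after $O(\log N)$ expensive and $O(N^n)$ cheap evaluations.*

**Proof:** Any point returned by Algorithm 1 has residual at most $4\delta\le\varepsilon$. If the algorithm does not stop in its first subdivision, then $\|\tilde F\|>2\delta$ on $\partial X$. Hence $F$ has no zero there and has the same degree as $\tilde F$. This degree is $1$, because Assumption 2 makes $(1-\lambda)F(x)+\lambda x$ nonzero on $\partial X$ for $0<\lambda\le1$.

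The degree is additive and depends only on boundary values. Thus Step 3 can always be performed, and the final cell contains a zero of $\tilde F$. Subdividing a cube with $j$ cells per side costs $O(j^{n-1})$ evaluations. Summing over $j=J,J/2,\dots$ gives the first claim.

For Algorithm 2, cover $X\times Y$ by $O(\delta^{-n-1})$ closed cubes of side at most $\delta$. The cubes meeting Browder's connected set have a connected intersection graph. A simple path in this graph gives a chain with $L=O(\delta^{-n-1})$. Since $y^0\le u(x^0)$ and $y^L\ge u(x^L)$, Step 2 takes $O(\log L)=O(\log N)$ evaluations.

Write $(x,y)=(x^j,y^j)$. As $u$ is $n$-Lipschitz, $|u(x)-y|\le2(n+1)\delta$. By (1), $\|F(x)-\tilde c(x,y)\|\le\varepsilon$. For each $i$, membership in $S$ implies that either $\tilde c_i(x,y)=0$, or $|x_i|=1$ and $x_i\tilde c_i(x,y)\le0$. In the second case $x_iF_i(x)\ge0$. In both cases $|F_i(x)|\le\varepsilon$. □

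## 3 Complexity analysis

We first prove a lower bound for a problem about flows. We then transfer it to switching networks, and finally to (ES).

### 3.1 Flows

Fix a graph with a root $o$, and a capacity $K$. A *flow* assigns integers $f(v,v')=-f(v',v)$ of modulus at most $K$ to the edges. A node $v$ is *balanced* if $\sum_{v'}f(v,v')$ equals $1$ for $v=o$ and $0$ otherwise. These sums add up to zero, so some node is unbalanced.

The task is to name an unbalanced node. A query reveals the flow on all edges at one node. Part (a) below uses the separation game of [14]. Part (b) adapts the critical block sensitivity arguments of [7, 8].

**Lemma 1**

*(a) For every large even $V$ there is a cubic graph with $V$ nodes on which deterministic algorithms need $\Omega(V)$ queries, with $K=1$.*

*(b) For every large $\ell$ there is a graph with $V=2^\ell$ nodes and degree at most $4$ on which randomized algorithms with success probability $3/5$ need $\Omega(V/\ell)$ queries, with $K=12\ell+2$.*

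**Proof:** (a) Take a cubic expander [10], so that every set $A$ of at most $V/2$ nodes has at least $\alpha|A|$ neighbours outside $A$, for an absolute constant $\alpha\in(0,1)$. Removing fewer than $\alpha V/4$ nodes leaves a component with more than $V/2$ nodes. Otherwise some union of components would have between $V/4$ and $V/2$ nodes, and too few neighbours.

Let $C$ be this large component after removal of the queried nodes. The adversary maintains a simple path from $o$ that meets $C$ exactly in its last node. Initially the path consists of $o$ alone. When a query shrinks $C$ to $C'$, the adversary extends the path inside $C$ by a shortest path to $C'$. It answers according to the unit flow along the resulting path.

Later extensions stay inside $C'$ and do not change this answer. After the last query, the path can still be extended to any node of $C$, and its endpoint is the only unbalanced node. Hence the output can be made wrong.

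(b) Take the undirected de Bruijn graph on binary words of length $\ell$, without loops or multiple edges. For words $a,b$, consider the walk that shifts $b$ into $a$ one letter at a time. Erase its cycles and call the resulting path the *link* $[a,b]$. If $a,b$ are independent and uniform, the link contains a given node with probability at most $(\ell+1)/V$.

Let $a_0=o$. Choose $a_1,\dots,a_V$ and $j\in\{1,\dots,V/2\}$ independently and uniformly. Identifying links with unit flows, set

$$f=\sum_{i=0}^{V-1}[a_i,a_{i+1}],\qquad f^-=f-[a_j,a_{j+1}],\qquad f'=f^-+[a_V,a_{j+1}].$$

The only unbalanced node of $f$ is $a_V$. The flow $f'$ consists of a walk from $o$ to $a_j$ and a closed walk, so its only unbalanced node is $a_j$.

Among the links $[a_i,a_{i+1}]$ with $i\ge1$, those with even $i$ are independent, and so are those with odd $i$. In either class, the number containing a given node has mean at most $\ell$. By Chernoff's bound it exceeds $6\ell$ with probability at most $2^{-6\ell}$. Thus, with probability $1-o(1)$, every node lies on at most $K$ of the $V+1$ links, and all three flows respect the capacity.

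Run an algorithm with $q$ queries on the three flows, using the same random choices, and stop it if it sees a value beyond the capacity. The run on $f$ is independent of $j$. It therefore queries a node of $[a_j,a_{j+1}]$ with probability at most $2qK/V+o(1)$.

Given $j$, a cyclic shift of $a_{j+1},\dots,a_V$ preserves both their distribution and $f'$. These shifts move $[a_V,a_{j+1}]$ through all $V-j\ge V/2$ links of the closed walk. Hence the run on $f'$ queries a node of $[a_V,a_{j+1}]$ with probability at most $2qK/V+o(1)$.

If neither event occurs, both runs coincide with the run on $f^-$. They cannot then both succeed unless $a_j=a_V$. Adding the two success probabilities gives

$$\frac65\le1+\frac{4qK}{V}+o(1),$$

which proves the claim. □

### 3.2 Switching networks

A *network* consists of a source, a sink and a number of *switches*. The source has one output, the sink has one input, and each switch has two inputs and two outputs. *Wires* match all outputs bijectively with all inputs.

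The *state* of a switch consists of a colour, red or blue, at each input, and a *setting* in $\{0,1\}$. Its outputs carry the input colours, exchanged if the setting is $1$. The source is red and the sink is blue. A *defect* is a wire whose two ends have different colours. Counting red ends shows that a defect exists.

The wiring is known, a query reveals the state of one switch, and the task is to name a defect.

**Lemma 2** *For every large $M$ there is a network with at most $M$ switches on which deterministic algorithms need $\Omega(M)$ queries. There is also one on which randomized algorithms with success probability $3/5$ need $\Omega(M/\log^3M)$ queries.*

**Proof:** Take a graph from Lemma 1 and replace each edge by $K$ wires in each direction. Attach the source and the sink to $o$. Each node now has equally many incoming and outgoing wires, say $D\le4K+1$. Replace it by the bubble-sort network on $D$ lines. This network has $O(K^2)$ switches and can realize every permutation.

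Given a flow, colour the first $\max(f(v,v'),0)$ wires from $v$ to $v'$ red and the others blue. A balanced node has equally many red incoming and outgoing wires, counting those of the source and the sink. Choose its settings, by a fixed rule, to match them. At an unbalanced node take all settings to be $0$. In both cases propagate the incoming colours through the node to define the states.

The state of a switch then depends only on the flow at its node, and every defect is a wire leaving an unbalanced node. An algorithm for the network therefore solves the flow problem with the same number of queries. The two networks have $O(V)$ and $O(V\ell^2)$ switches, respectively. □

### 3.3 The lower bounds

The next lemma represents a network by a smooth system $(g,\omega)=0$. The map $g$ vanishes along the wires, and the sign of $\omega$ gives their colours. Each setting is stored in $g$ as the parity of $k$ bits at different places. Consequently it takes $k$ cheap evaluations to read one setting.

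**Lemma 3** *There is $\kappa_0>0$ with the following property. Let $k$ be even, fix a network with at most $k^{n-1}/2$ switches, and give each switch $k$ hidden bits. For every choice of states, and of hidden bits $b_i$ whose parity at each switch equals its setting, there are smooth maps $g:X\to\mathbb R^{n-1}$ and $\omega:X\to\mathbb R$ such that:*

*(a) $g=g_0+\big(\sum_ib_i\gamma_i\big)e_2$, where $e_2$ is the second unit vector. The functions $g_0$ and $\gamma_i$ depend only on the network and $k$, and the $\gamma_i$ have pairwise disjoint compact supports.*

*(b) The functions $g$, $g_0$, $\sum_ib_i\gamma_i$ and $\omega$, and their partial derivatives up to order $s$, are bounded by $1$. The map $F=(g,\omega)$ satisfies Assumption 2.*

*(c) For each $x$ there are at most two switches, determined by $x$, whose states and hidden bits determine $F$ near $x$.*

*(d) The wires are assigned pairwise disjoint subsets of $X$, independently of the states and bits. Every $x$ with $\|F(x)\|\le\kappa_0k^{-s}$ lies in the subset of a defect.*

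The proof is given in Section 4. We can now state the main result.

**Theorem 2** *Let $n\ge3$. There is $\kappa>0$ such that, for all sufficiently small $\varepsilon$, every deterministic $(Q,W)$-method for the class given by Assumptions 1 and 2 has the following properties.*

*(a) $Q\ge\kappa N^{n-1}$ or $W\ge\kappa N^n$.*

*(b) If $m\ge2$, then $Q\ge\kappa N^{n-1}$.*

*(c) If the method makes no subproblem calls, then $W\ge\kappa N^{n-1}$.*

*(d) $Q\ge\kappa\log N$.*

*For randomized methods, (d) holds unchanged, and (a)–(c) hold with the right-hand sides divided by $\log^3N$.*

**Proof:** Let $k$ be the largest even integer with $\kappa_0k^{-s}\ge\varepsilon$, so that $k=\Theta(N)$. Take the appropriate network of Lemma 2 with $M=k^{n-1}/2$.

(a) Consider

$$c(x,y)=(g(x),y_1),\qquad u=(\omega,0,\dots,0).$$

By Lemma 3, this problem satisfies Assumptions 1 and 2, and every $\varepsilon$-solution identifies a defect. We simulate the method by an algorithm that queries the network and fixes the hidden bits only when they are needed.

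For an expensive evaluation, query the at most two switches from Lemma 3(c). Fix all their remaining hidden bits with the correct parities, and return the value.

A cheap evaluation is a special subproblem call, so it remains to simulate such a call. Partition $X$ into the supports of the $\gamma_i$ and the remaining set. On the support of $\gamma_i$, the score depends only on $b_i$. On the remaining set it is known.

For each pair $(i,\beta)$, record the minimum score on the support of $\gamma_i$ under $b_i=\beta$, together with a minimizer, if this minimum is attained. Do the same for the remaining set, and sort all entries by increasing score. Call the entry $(i,\beta)$ *valid* if $b_i=\beta$. The entry of the remaining set is always valid. Since the global minimum is attained, the first valid entry gives a correct answer.

Scan the list until a valid entry is found. When the scan reaches an entry $(i,\beta)$ whose bit is not yet fixed, proceed as follows.

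- If another bit of the same switch is still unfixed, set $b_i=\beta$. We call this a *free choice*. It ends the scan.
- Otherwise query the switch and fix $b_i$ to give the correct parity.

At every stage, the fixed bits can be completed to have the correct parity at every switch. All answers given so far are correct for each such completion. Hence the method keeps its budgets and its output identifies a defect.

Each cheap operation makes at most one free choice. A switch is queried during a scan only after $k-1$ free choices have been made at that switch, and at most once. The total number of queries is therefore at most

$$2Q+\frac{W}{k-1}. \tag{2}$$

By Lemma 2 this number is $\Omega(k^{n-1})$, which proves (a).

For a randomized method, make each free choice by a fair coin, and continue the scan if the entry turns out to be invalid. At expensive evaluations, complete the bits uniformly subject to parity. This is equivalent to drawing all bits in advance, uniformly subject to the parities. The success probability is thus at least $2/3$.

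Each coin ends its scan with probability $1/2$, so the expected number of free choices is at most $2W$. Abort if it exceeds $30W$, which by Markov's inequality has probability at most $1/15$. The resulting algorithm succeeds with probability at least $3/5$ and makes at most $2Q+30W/(k-1)$ queries. Lemma 2 applies again.

(b) Move the hidden bits into the expensive function:

$$c(x,y)=(g_0(x)+y_2e_2,\;y_1),\qquad u=\Big(\omega,\;\sum_ib_i\gamma_i,\;0,\dots,0\Big).$$

Let the first bit of each switch equal its setting, and let the others be $0$. Now $c$ is known, and an expensive evaluation needs at most two queries. The claim follows from Lemma 2.

(c) Argue as in (b) with $c(x,y)=(g(x),\omega(x))$ and $u=0$.

(d) Fix a smooth $\tau:\mathbb R\to[-1,1]$ with $\tau(t)=\operatorname{sign}t$ for $|t|\ge1$. Take

$$c(x,y)=(x_1,\dots,x_{n-1},y_1),\qquad u_1(x)=2\varepsilon\,\tau\big((x_n-t_j)/h\big),$$

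with the other components of $u$ zero. Assumption 1 holds for a suitable $h=\Theta(1/N)$. Choose $\Theta(N)$ centres $t_j$ such that the intervals $I_j=(t_j-h,t_j+h)$ are disjoint and lie in $[-1,1]$. Assumption 2 then holds, and every $\varepsilon$-solution has $x_n\in I_j$.

Outside $I_j$ the answers are $\pm2\varepsilon$. Along all such answer sequences, a deterministic method has fewer than $2^{Q+1}$ evaluation and output points. It succeeds for $j$ only if one of them has its last coordinate in $I_j$. Averaging over $j$, and over any random choices, gives $2^{Q+1}=\Omega(N)$. □

## 4 Constructing the hard systems

We now prove Lemma 3. As in [9], paths are represented by thin tubes. Here blue wires receive tubes as well as red ones, so that $g$ carries no colour information. The network is laid out as a braid.

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. For $z\in\mathbb R^{n-1}$ put $\varphi(z)=\psi(|z|)z$, and let $e$ be the first unit vector. We first build a cell that exchanges two strands if and only if its bit is $1$. This is where $n\ge3$ is needed.

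**Lemma 4** *For $b\in\{0,1\}$ there are a smooth map $G^b:\mathbb R^{n-1}\times[0,1]\to\mathbb R^{n-1}$ and a smooth curve $p^b:[0,1]\to\mathbb R^{n-1}$ with $|p^b|\ge\frac12$ such that:*

*(i) $p^b=4e$ near $t=0$ and $p^b=(-1)^b4e$ near $t=1$. Near both ends, $G^b(z,t)=\varphi(z-4e)+\varphi(z+4e)$.*

*(ii) $G^b(\cdot,t)$ is supported in the box $|z_1|\le5$, $|z_i|\le3$ for $i\ge2$.*

*(iii) On the closed balls of radius $\frac14$ about $\pm p^b(t)$, the map $G^b(\cdot,t)$ vanishes only at the centres.*

*(iv) $G^0$ and $G^1$ differ only in their second component.*

**Proof:** Write $z=(\zeta,z'')$ with $\zeta=z_1+\mathrm iz_2\in\mathbb C$, and write values in the same way. We concatenate the following homotopies, each parametrized to be stationary near its ends.

1. In $\varphi(z-p)+\varphi(z+p)$, move $p$ along the axis from $4e$ to $e$.

2. Move $\lambda$ from $0$ to $1$ in
$$\sum_\pm\psi(|z\mp e|)\,\big((\zeta\mp1)(\zeta\pm1)^\lambda,\;z''\big).$$
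On the support of each term, $\zeta\pm1$ stays in a disc that avoids $0$. The power is therefore well defined and nonzero once a branch is fixed.

3. The map is now a cutoff function times $(\zeta^2-1,z'')$. Change the cutoff linearly to $\psi(|z|/6)$.

4. Move $\theta$ from $0$ to $2\pi$ in $\psi(|z|/6)\,(\zeta^2-a_b(\theta),z'')$, where
$$a_0(\theta)=\cos\theta+\mathrm i\sin^2\theta,\qquad a_1(\theta)=\cos\theta+\mathrm i\sin\theta.$$

5. Reverse stages 3, 2 and 1.

In stage 4, let $p^b=(\sqrt{a_b},0)$ with the continuous square root starting at $1$. We have $\frac34\le|a_b|^2\le1$, and $a_b$ winds $b$ times about $0$. The root thus ends at $(-1)^b$. In the other stages, $p^b$ follows the corresponding centre.

The relevant cutoff equals $1$ on the balls in (iii), so (i)–(iii) follow from the formulas. Only the imaginary part in stage 4 depends on $b$, which gives (iv). □

**Proof of Lemma 3.**

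*Coordinates.* Write $x=(z,t)$ with $t=x_n$. In the $(x_1,x_n)$-plane fix a smooth closed convex curve in $[0,\frac34]\times[-\frac34,\frac34]$ that contains the segment $\{0\}\times[-\frac12,\frac12]$.

On an inner collar of some width $r_0\le\frac14$, use the distance $z_1$ from the curve and the arc length $t$ as coordinates, keeping $z_i=x_i$ for $2\le i\le n-1$. Normalize $t$ so that these coordinates are the Cartesian ones along the segment. By convexity, $x_1\ge z_1$ on the collar.

Choose $h=\Theta(1/k)$ with $8h(k+1)\le r_0$ and $2n(k+1)h\le\frac12$. The *positions* are the points $8hj$ with $j\in\{0,\dots,k\}^{n-1}$. Group those with $j_1\ge1$ into adjacent pairs along the first axis, and assign a separate pair to each switch. The pair stands for both its inputs and its outputs. Position $0$ stands for both the source and the sink. The wiring is then a permutation of the positions, which we extend by the identity on unused ones.

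*The braid.* Over $-\frac14\le t\le\frac14$ there is one strand for each position. We arrange three groups of layers, each layer of height $h$, in order of increasing $t$.

- The *routing layers* realize the wiring permutation by exchanging disjoint pairs of adjacent strands. At most $(2n-3)(k+1)$ layers suffice. Indeed, by [1], every permutation of a path with $k+1$ nodes can be routed in $k+1$ such rounds, and the routing number of a product graph satisfies $rt(H\times H')\le2\,rt(H)+rt(H')$.
- In one *transition layer*, all strands are straight.
- In each of $k$ *hidden layers*, the two strands of a switch are exchanged if its corresponding hidden bit is $1$.

The strands are straight on the rest of the interval. A straight strand at position $p$ contributes $\varphi((z-p)/h)$ to a map $G$. A pair in a hidden layer contributes the cell $G^b$, scaled by $h$ and translated. An exchanged pair in a routing layer contributes such a copy of $G^1$, with two coordinates interchanged in argument and value if the pair lies along another axis. By Lemma 4(i) and (ii), contributions in the same layer have disjoint supports, and consecutive layers join smoothly.

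*Closing the braid.* Continue the strands of the switches around the collar with constant $z$, using the same formula $\varphi((z-p)/h)$. Continue the source strand from $t=-\frac14$ straight down to $x_n=-1$. Its support has $x_1\le h/2$, so it avoids the returning strands, whose supports have $x_1\ge7h$. Fade out all remaining ends, including that of the sink, with a fixed cutoff on $\frac14\le|t|\le\frac12$. Elsewhere put $G=0$.

*Colours.* Along each strand define $\rho(t)\in[0,1]$, with $\rho=1$ for red and $\rho=0$ for blue. Unused strands are blue. A wire has the colour of its starting end until the transition layer. There $\rho$ passes, by a fixed smooth profile that is constant near both ends, to the colour of its other end. Thus $\rho$ varies only on defects.

In the hidden layers each strand keeps its colour. By the parity condition, the strands leave a switch with its output colours, so the colouring is consistent around the collar. Set

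$$U=1-2\sum_{\text{strands }p}\rho(t)\,\psi\big(2|z-p(t)|/h\big).$$

All faded ends are blue and contribute nothing to this sum.

*The bottom face.* Let $\beta_1,\beta_2$ be fixed smooth functions of $x_n$ with values in $[0,1]$, where

- $\beta_1=1$ below $-0.8$ and $\beta_1=0$ above $-0.75$;
- $\beta_2=1$ below $-0.9$ and $\beta_2=0$ above $-0.8$.

In Cartesian coordinates define, for a small constant $\kappa_1>0$,

$$g=\kappa_1h^s\big(G+\beta_1z/h\big),\qquad \omega=\kappa_1h^s\big((1-\beta_2)U-\beta_2\big).$$

*Verification.* Property (a) follows from Lemma 4(i), (ii) and (iv).

For (b), note that $G$ and $U$ are locally built from finitely many fixed smooth functions, scaled by $h$, together with fixed cutoffs and coordinates. Their derivatives up to order $s$ are $O(h^{-s})$, as are those of $\beta_1z/h$. The bounds therefore hold for small $\kappa_1$. On a face $|x_i|=1$ with $i<n$ we have $x_ig_i=\kappa_1h^{s-1}\beta_1\ge0$. On $x_n=\pm1$ we have $\omega=\pm\kappa_1h^s$. This is Assumption 2.

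For (c), $F$ depends near any point either on the state and bits of one switch, in the hidden layers, or on the two end colours of at most one wire.

For (d), assign to each wire the points of the transition layer with $|z-p|\le h/4$, where $p$ is its position. Let $x$ lie outside the sets of all defects.

If $x_n\le-0.8$, then either $|z|\le h/8$ and $\omega=-\kappa_1h^s$, or $|g|\ge\kappa_1h^s/8$. Here we use that $G$ is a nonnegative multiple of $z$ for $x_n<-0.75$.

If $x_n>-0.8$, then $|\omega|=\kappa_1h^s$ unless $h/8\le|z-p(t)|\le h/4$ for a red strand $p$. On these shells, Lemma 4(iii), the definition of $\varphi$ and compactness bound $|G|$ below by a positive constant. The term $\beta_1z/h$ can only increase this norm.

In all cases $\|F(x)\|$ is at least a positive constant times $h^s$. Since $h=\Theta(1/k)$, this gives (d) for small $\kappa_0$. □

## 5 Comparison of total costs

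Suppose that a cheap operation costs $1$ and an expensive evaluation costs $P\ge1$, so that the budget of a $(Q,W)$-method costs $PQ+W$.

**Corollary 1** *Let $n\ge3$. For the class given by Assumptions 1 and 2, the least value of $PQ+W$ over deterministic $(Q,W)$-methods is*

$$\Theta\big(\min\{PN^{n-1},\;N^n+P\log N\}\big)\quad\text{if }m=1,\qquad\Theta\big(PN^{n-1}\big)\quad\text{if }m\ge2.$$

*The constants do not depend on $P$, and the result is the same with or without subproblem calls.*

**Proof:** Theorem 1 gives the upper bounds. Theorem 2(a) and (d) give the lower bound for $m=1$, and Theorem 2(b) gives it for $m\ge2$. □

For scalar $u$, the break-even price that is measured experimentally in [11] thus has a worst-case counterpart of order $P=\varepsilon^{-1/s}$. Algorithm 1 is optimal up to a constant factor below this price, and Algorithm 2 above it. No hybrid improves on the better of the two by more than a constant factor.

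Theorem 2(a) also limits methods that alternate between evaluating $u$ and solving model problems. If a deterministic method performs $O(N)$ cheap operations per expensive evaluation, then $W=O(NQ)$ and hence $Q=\Omega(N^{n-1})$. This holds for any choice of models, trust regions and acceptance rules, and with globally solved subproblems. For scalar $u$, such a method is exponentially far from the optimal number $\Theta(\log N)$ of expensive evaluations.

## 6 Conclusion

For smooth square systems with the Poincaré–Miranda condition in fixed dimension $n\ge3$, we have determined all achievable deterministic budgets of cheap and expensive evaluations up to constant factors. With one expensive output, the composite structure permits an exponential saving, but any saving beyond a constant factor costs as much as tabulating the cheap function. With two or more outputs, it permits no such saving in the worst case.

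These are worst-case results in an oracle model, and they do not exclude gains on particular problems or for particular formulas $c$. Three questions are not settled here. The first is the case $n=2$, where two strands cannot be exchanged. The second is whether the factor $\log^3N$ for randomized methods can be removed. The third is the sharp cheap cost when $c$ is a general nonlinear function of $y$ and only single values $c(x,y)$ are available. Our lower bounds remain valid in that model, but Algorithm 2 then also needs a grid in $y$.
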